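\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{lmodern,geometry,titlesec}

\titleformat{\paragraph}[runin]{\normalfont\itshape}{}{0pt}{}[.]
\titlespacing*{\paragraph}{0pt}{0.7em}{0.5em}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Mult}{Mult}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}

\title{Arithmetic waves in the cyclic total variation\\ of a multinomial histogram}
\author{Claude}
\date{Autonomous unpublished manuscript}

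\begin{document}
\maketitle

\begin{abstract}
We study how the law of the cyclic total variation of a uniform multinomial
histogram depends on the residue of the sample size $N$ modulo the number of
bins $n$. In the expansion of the variance this dependence is visible only for
$n=3,4$. We show that it is present in the law for every $n\ge3$ and determine
its size. Moments and point probabilities split into waves indexed by the
divisors $q$ of $n$. For $q>1$ the wave first appears in the moment of order
$n-n/q$. Its leading coefficient is an explicit multiple of a Ramanujan sum,
and for $q<n$ it reproduces, in the higher moments, the limiting moments of a
ring with $n/q$ bins. In the point probabilities on the scale $\sqrt N$ the
wave has relative order $N^{-n(1/2-1/q)}$, with an explicit amplitude. For the
open chain, the mass function has order $\sqrt N$ oscillations on that scale
precisely when $n=3$, $n=6$, or $n=4$ with $N$ even; this explains secondary
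maxima observed in exact tables. On a connected graph with $n$ even, the parity
wave of the moment of order $n/2$ counts the perfect matchings. Throughout,
$n\ge3$ is fixed and $N\to\infty$.
\end{abstract}

\section{Introduction}

The discrete total variation $d=\sum_{j=1}^{n-1}|X_{j+1}-X_j|$ was proposed by
Bani\'c and Elezovi\'c as a measure of the roughness of a
histogram~\cite{tvor}, and it is the statistic of their comb test~\cite{ct}.
After treating its mean and variance for $N$ uniform multinomial
observations~\cite{p1,p2}, they turned in~\cite{p5} to the \emph{cyclic} total
variation
\[
	d^c=\sum_{j=1}^{n}|X_{j+1}-X_j|,\qquad X_{n+1}:=X_1 .
\]
Two small rings are exceptional in that analysis. For $n=4$ the $1/N$ term of
the variance depends on the parity of $N$, and for $n=3$ it is reported to
oscillate with period three~\cite[Lemma~3.9 and Remark~3.11]{p5}. For $n\ge5$
the variance shows nothing of the kind. \emph{We ask whether a ring with five
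or more bins really forgets the residue of $N$ modulo $n$.} It does not, and
the way in which it remembers is governed by the divisors of $n$.

Fix $n\ge3$ and let $N\to\infty$. Every moment of $d^c$ is a sum of
\emph{waves}: asymptotic series in $N^{-1/2}$ multiplied by $\omega^N$, where
$\omega^n=1$. A root $\omega$ of order $q>1$ contributes nothing to the moments
of order below $n-n/q$, and it does contribute at that order. Hence the first
oscillating moment has order $n-n/p$, where $p$ is the least prime factor of
$n$. This is the variance for $n=3,4$, the fourth moment for $n=5$, and the
third for $n=6$. The leading oscillation is the Ramanujan sum $c_q(N)$ times a
closed-form constant. For $1<q<n$, the higher moments carry in addition the
limiting moments of \emph{the same statistic on a ring with $n/q$ bins}.

The point probabilities feel the residue more strongly. On the scale
$d^c\asymp\sqrt N$, a wave of order $q>1$ has relative size
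$N^{-n(1/2-1/q)}$, and its amplitude is a Gaussian integral over histograms
made of alternating high and low plateaus. The exponent has a direct meaning.
If the sample size is Poisson with mean $\mu$ and only $d^c$ is reported, the
dependence between $d^c$ and the sample size modulo a prime $p$, measured in
total variation distance, has exact order $\mu^{-n(1/2-1/p)}$ when $p\mid n$.
It is exponentially small otherwise.

The method also applies to other layouts. For the open chain, a period-three
sawtooth in the mass function was proved for $n=3$
in~\cite[Theorem~3.2]{exact}. Secondary maxima at $n=4$ and $n=6$ were found in
exact tables and left unexplained in~\cite[Numerical observation~2.2]{props}.
We compute the waves that produce them, and show that no other $n\ge4$ gives
order $\sqrt N$ oscillations in the bulk. For an arbitrary connected graph we
identify the first moment containing each wave. Its amplitude is a weighted
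count of spanning forests, which for the parity wave of the moment of order
$n/2$ is the number of perfect matchings.

The results of~\cite{p5,exact,props} just quoted are the closest earlier work
known to us. The two-bin parity effect is already contained in de~Moivre's
formula for the binomial mean deviation~\cite{dz}, and lattice corrections for
Pearson's statistic go back to Yarnold~\cite{yarnold}. Our tools are classical.
The word ``wave'', and the extraction of waves from poles at roots of unity,
are Sylvester's~\cite{sylvester}. Twisted Euler--Maclaurin formulas and
expansions of Riemann sums over polyhedra are developed in~\cite{ksw,gs,bv}.
That theory gives the general form of such expansions; our contribution is to
determine which waves survive the summation over all patterns of rises and
falls, at what order, and with what amplitude. The summation lemmas we need are
proved in the appendix. All theorems are unconditional, and none is claimed to
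be uniform in $n$.

\section{Preliminaries and lattice structure}

This section fixes the notation and splits the law of the edge vector into a
smooth weight and a sum of characters. Throughout,
$X\sim\Mult(N;1/n,\dots,1/n)$ with $n\ge3$ fixed, and
\[
	\eps:=N^{-1/2}.
\]
A quantity is \emph{negligible} if it is $O(\eps^A)$ for every $A$.

\subsection{Edge variables and their congruence}

Put $D_j=X_{j+1}-X_j$, with cyclic indices. The vector $D$ lies in
\[
	H=\Bigl\{y\in\R^n:\sum_jy_j=0\Bigr\},\qquad\text{indeed in}\quad
	\Lambda=H\cap\Z^n,
\]
and $d^c=\|D\|$, where $\|\cdot\|$ is the $\ell_1$ norm. Every
$\delta\in\Lambda$ is the edge vector of some $h\in\Z^n$, unique up to an
additive constant, and summation by parts gives
$\sum_jh_j+\sum_jj\delta_j=nh_1$. For $\omega^n=1$ write $z_j=\omega^j$. Then
\begin{equation}\label{eq:char}
	z^\delta:=\prod_{j=1}^nz_j^{\delta_j}=\omega^{-(h_1+\dots+h_n)},
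	\qquad\text{so that}\qquad z^D=\omega^{-N}.
\end{equation}
Thus the full edge vector determines $N$ modulo $n$. The question is how much
of this survives in its norm.

\paragraph{Notation attached to a root}
The order of $\omega$ is always denoted by $q$, and
\[
	m=\frac nq,\qquad k_q=n-m,\qquad
	C_a=\{1\le j\le n: j\equiv a \!\!\pmod q\}.
\]
Each class $C_a$ consists of $m$ edges with the same value $z_j=\omega^a$. We
shall use
\begin{equation}\label{eq:cyclo}
	\prod_{j=1}^{q-1}(1-\omega^j)=q .
\end{equation}
The Ramanujan sum $c_q(N)$ is the sum of $\omega^N$ over the roots of order
exactly $q$. For a prime $p$ it equals $p-1$ if $p\mid N$ and $-1$ otherwise.

\subsection{The Gaussian limit and its plateau sections}

Let $\xi_1,\dots,\xi_n$ be independent standard normal variables, and put
$Y_j=(\xi_{j+1}-\xi_j)/\sqrt n$ cyclically. Then $\eps D$ converges in law to
$Y$, and $\eps d^c$ to $S_n:=\|Y\|$ \cite[Theorem~3.1]{props}. The same formula
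defines $S_2$ and $S_1=0$. Let $g$ be the density of $Y$ on $H$, with respect
to Lebesgue measure in any $n-1$ of the coordinates. It is positive, even, and
invariant under rotation of the indices.

Let $H_a\subset H$ be the subspace where $y_j=0$ for $j\notin C_a$. It
describes histograms made of $m$ plateaus of width $q$. We give it Lebesgue
measure in any $m-1$ of the coordinates in $C_a$, or unit mass if $m=1$.

\begin{lemma}[Plateau sections]\label{lem:section}
For every integer $r\ge0$, with $0^0=1$,
\[
	\int_{H_a}\|y\|^r g(y)\,dy
	=\Bigl(\frac n{2\pi}\Bigr)^{k_q/2}q^{-m/2}\,\E\bigl[(S_m/q)^r\bigr].
\]
\end{lemma}

\begin{proof}
The integral is the density at zero of $(Y_j)_{j\notin C_a}$, multiplied by the
conditional expectation of $\|Y\|^r$ given that this vector vanishes. The
vector consists of $m$ independent blocks. Each has covariance $n^{-1}$ times
the tridiagonal $(-1,2,-1)$ matrix of size $q-1$, whose determinant is $q$.
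This gives the first two factors. The means of the $\xi_j$ over the $m$
plateaus are independent normal variables of variance $1/q$, independent of the
differences within plateaus. Conditionally, therefore, $\|Y\|$ has the law of
$\sqrt{m/(nq)}\,S_m=S_m/q$.
\end{proof}

\subsection{The wave decomposition}

For $n\ge5$ the characteristic function of two disjoint edges has modulus one
only at the origin~\cite[Lemma~A.2]{p5}. That of the whole edge vector has
modulus one at $n$ points.

\begin{proposition}[Smooth weight and characters]\label{prop:dec}
There are Schwartz functions $g_N$ on $H$, with an asymptotic expansion
$g_N\sim g+\eps g^{(1)}+\eps^2g^{(2)}+\cdots$ in the Schwartz topology, such
that for every $A$, uniformly in $\delta\in\Lambda$,
\begin{equation}\label{eq:dec}
	\Pr(D=\delta)=\eps^{n-1}g_N(\eps\delta)\sum_{\omega^n=1}\omega^Nz^\delta
	+O\bigl(\eps^{A}(1+\|\delta\|)^{-A}\bigr).
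\end{equation}
\end{proposition}

\begin{proof}
An observation in bin $j$ raises $D_{j-1}$ and lowers $D_j$ by one. Hence
$(D_1,\dots,D_{n-1})$ has characteristic function $\varphi^N$, where
\[
	\varphi(\theta)=\frac1n\sum_{j=1}^ne^{\ii(\theta_{j-1}-\theta_j)},
	\qquad\theta_0=\theta_n=0 .
\]
We have $|\varphi|=1$ exactly when the $n$ exponentials coincide. Their product
is $1$, so their common value satisfies $\omega^n=1$. The corresponding point
$\theta^\omega$ of the torus is given by $e^{-\ii\theta^\omega_j}=z_j$, and
$\varphi(\theta^\omega+\theta)=\omega\varphi(\theta)$.

Choose a smooth cutoff $0\le\chi\le1$, equal to $1$ near the origin. Take its
support so small that the translates by the $\theta^\omega$ are disjoint and
that, on it, $\log\varphi$ is smooth with real part at most $-c|\theta|^2$ for
some $c>0$. Let $g_N$ be the inverse Fourier transform of
\[
	u\longmapsto\chi(\eps u)\exp\bigl(\eps^{-2}\log\varphi(\eps u)\bigr).
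\]
The exponent has the form $\sum u_iu_jb_{ij}(\eps u)$ with smooth $b_{ij}$.
Every derivative of the displayed function in $(\eps,u)$ is therefore bounded
by a polynomial in $|u|$ times $e^{-c|u|^2}$, uniformly for $0\le\eps\le1$.
Taylor's formula in $\eps$ gives the expansion of $g_N$, and the term at
$\eps=0$ is $g$.

Insert the $n$ translates of $\chi$ in the Fourier inversion formula for
$\Pr(D=\delta)$. They give the main term of \eqref{eq:dec}, and the rest is
exponentially small in $N$, uniformly in $\delta$. This proves the claim for
$\|\delta\|\le2N$. For $\|\delta\|>2N$ the left side vanishes, while
$\eps\|\delta\|\ge\|\delta\|^{1/2}\ge\eps^{-1}$, and the rapid decay of $g_N$
gives the bound.
\end{proof}

\begin{definition}[Waves]
For a function $F$ of polynomial growth on $\Lambda$, its \emph{$\omega$-wave}
is
\[
	W_\omega[F]=\eps^{n-1}\sum_{\delta\in\Lambda}
	F(\delta)\,z^\delta g_N(\eps\delta).
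\]
\end{definition}

By \eqref{eq:dec}, up to a negligible error,
\begin{equation}\label{eq:waves}
	\E F(D)=\sum_{\omega^n=1}\omega^N\,W_\omega[F].
\end{equation}
For moments, no further oscillation is hidden in the factors $W_\omega[F]$.

\begin{proposition}[Waves of a moment]\label{prop:exist}
Let $F$ be a homogeneous polynomial of degree $k$ in the absolute differences
$|h_i-h_j|$. Then $\eps^kW_\omega[F]$ has a complete asymptotic expansion in
nonnegative powers of $\eps$, with constant coefficients. These coefficients
are determined by the sequence $\E F(D)$, $N\ge1$.
\end{proposition}

\begin{proof}
Sort the coordinates of $h$, breaking ties by index. This partitions $\Lambda$
into $n!$ pieces. On each piece the $n-1$ successive gaps are lattice
coordinates, and each ranges freely over the integers $\ge0$ or over the
integers $\ge1$. Moreover, $F$ is a homogeneous polynomial in the gaps, and
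$z^\delta$ is a product of characters of the gaps. Apply the first assertion of
Lemma~\ref{lem:1d} in each gap and insert the expansion of $g_N$. Uniqueness
follows order by order from \eqref{eq:waves}, because
$\sum_\omega a_\omega\omega^N\to0$ forces every $a_\omega$ to vanish.
\end{proof}

\section{Waves of the cyclic moments}

A sum twisted by a nontrivial character is negligible unless the summand has a
kink. The wave of order $q$ needs a kink on every edge outside one class $C_a$,
and this accounts for the threshold in the following theorem.

\begin{theorem}[Threshold and leading coefficient]\label{thm:moments}
Let $n\ge3$ be fixed, and let $\omega$ have order $q>1$, where $q\mid n$. If
$k<k_q=n-n/q$, then $W_\omega[(d^c)^k]$ is negligible. If $k\ge k_q$, then
\begin{equation}\label{eq:moments}
	W_\omega[(d^c)^k]
	=N^{k/2-k_q}\left(\frac{k!}{(k-k_q)!}\,B_{n,q}\,
	\E\bigl[(S_m/q)^{k-k_q}\bigr]+O(N^{-1/2})\right),
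\end{equation}
where
\[
	B_{n,q}=(-1)^{k_q}\Bigl(\frac{2n}{\pi}\Bigr)^{k_q/2}q^{\,1-5m/2}.
\]
The leading coefficient is nonzero for $k=k_q$, and for all $k\ge k_q$ when
$q<n$.
\end{theorem}

This coefficient is the same for all roots of order $q$. Their joint leading
contribution to $\E(d^c)^k$ is therefore $c_q(N)$ times the main term of
\eqref{eq:moments}.

\begin{proof}
For a function $P$ on $H$ put
$T[P]=\sum_\delta z^\delta P(\eps\delta)g_N(\eps\delta)$. The wave in question
is $\eps^{n-1-k}\,T[\|y\|^k]$.

\medskip
\emph{Products with at least one smooth coordinate.} Let
$P(y)=p(y)\prod_{i\notin S}|y_i|$, where $p$ is a polynomial and $S$ is a
nonempty set of edges. Choose $j\in S$ and use the $\delta_i$, $i\ne j$, as
coordinates on $\Lambda$. Then
$z^\delta=\prod_{i\ne j}(z_i/z_j)^{\delta_i}$. If some $i\in S$ has
$z_i\ne z_j$, the sum over $\delta_i$ makes $T[P]$ negligible, by
\eqref{eq:A1}. Otherwise $S\subset C_a$ for one $a$. Apply \eqref{eq:A2} to the
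$k_q$ variables outside $C_a$, and \eqref{eq:A3} to the remaining $m-1$. Each
nontrivial $q$-th root of unity occurs $m$ times among the $z_i/z_j$, so
\eqref{eq:cyclo} gives
\begin{equation}\label{eq:step1}
	T[P]=\eps^{k_q-m+1}\left(\frac{(-2)^{k_q}}{q^{2m}}
	\int_{H_a}p(y)\prod_{i\in C_a\setminus S}|y_i|\;g(y)\,dy+O(\eps)\right).
\end{equation}

\medskip
\emph{Monomials.} Let $P_\alpha=\prod_i|y_i|^{\alpha_i}$. We claim that
\begin{equation}\label{eq:step2}
	T[P_\alpha]=\eps^{k_q-m+1}\left(\frac{(-2)^{k_q}}{q^{2m}}
	\sum_{a}\int_{H_a}\prod_{i\in C_a}|y_i|^{\alpha_i}\,g(y)\,dy+O(\eps)\right),
\end{equation}
where $a$ runs over the classes such that $\alpha_i=1$ for all $i\notin C_a$.

Suppose first that the set $S$ of edges with even exponent is nonempty. Then
the first step applies, with
$p=\prod_{i\in S}y_i^{\alpha_i}\prod_{i\notin S}y_i^{\alpha_i-1}$. The sum is
negligible unless $S\subset C_a$ for some $a$. In that case $p$ vanishes on
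$H_a$ unless all exponents outside $C_a$ equal one. This is \eqref{eq:step2}.

If all exponents are odd, no coordinate is smooth, and we use the closure of
the ring. The $y_i$ cannot all be positive, so $\prod_i(|y_i|+y_i)=0$ on $H$;
that is,
\begin{equation}\label{eq:closure}
	\prod_{i=1}^n|y_i|
	=-\sum_{S\ne\emptyset}\ \prod_{i\in S}y_i\prod_{i\notin S}|y_i| .
\end{equation}
Multiply by the polynomial $\prod_iy_i^{\alpha_i-1}$ and apply the first step
to each term. Only the sets $S$ contained in one class contribute. For a fixed
class $C_a$, the identity \eqref{eq:closure} on the smaller ring reads
\[
	-\sum_{\emptyset\ne S\subset C_a}\ \prod_{i\in S}y_i
	\prod_{i\in C_a\setminus S}|y_i|=\prod_{i\in C_a}|y_i|
	\qquad\text{on }H_a .
\]
The integrals in \eqref{eq:step1} therefore recombine to give
\eqref{eq:step2} again.

\medskip
\emph{Summation.} Expand $\|y\|^k$ by the multinomial theorem. If $k<n-m$,
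every monomial has more than $m$ even exponents. They cannot lie in one class,
so every term is negligible. If $k\ge k_q$, the monomials attached to a given
class in \eqref{eq:step2} add up to
\[
	\frac{k!}{(k-k_q)!}\int_{H_a}\|y\|^{k-k_q}g(y)\,dy .
\]
There are $q$ classes, and the total power of $\eps$ is
$(n-1-k)+(k_q-m+1)=2k_q-k$. Lemma~\ref{lem:section} now gives
\eqref{eq:moments}. Finally, $S_m>0$ almost surely when $m\ge2$.
\end{proof}

\begin{corollary}[The first oscillating moment]\label{cor:first}
Let $p$ be the least prime factor of $n$, and let $k=n-n/p$. The moments and
cumulants of $d^c$ of order below $k$ have complete expansions in powers of
$N^{-1/2}$ with constant coefficients. The moment and the cumulant of order $k$
both have the oscillating part
\[
	k!\,B_{n,p}\,c_p(N)\,N^{-k/2}+O(N^{-(k+1)/2}).
\]
In particular, $n$ is prime if and only if the expansions of the first $n-2$
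moments are free of oscillation.
\end{corollary}

\begin{proof}
The threshold $k_q$ increases strictly with $q$, so no root $\omega\ne1$
contributes below order $k$, and only the roots of order $p$ contribute at
order $k$. A cumulant is the moment of the same order plus a polynomial in the
lower moments. Finally, $n-n/p>n-2$ holds exactly when $n=p$.
\end{proof}

The first cases are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{c|ccccccc}
	$n$ & 3 & 4 & 5 & 6 & 7 & 8 & 9\\\hline
	order $k$ & 2 & 2 & 4 & 3 & 6 & 4 & 6\\
	period $p$ & 3 & 2 & 5 & 2 & 7 & 2 & 3\\
	$k!\,B_{n,p}$ & $\frac4{\sqrt3\,\pi}$ & $\frac1\pi$ &
	$\frac{96\sqrt5}{\pi^2}$ & $-\frac{9\sqrt6}{8\pi^{3/2}}$ &
	$\frac{40320\sqrt7}{\pi^3}$ & $\frac{12}{\pi^2}$ &
	$\frac{1920\sqrt3}{\pi^3}$
\end{tabular}
\end{center}

\paragraph{Comparison with tabulated values}
For $n=4$ the term $(-1)^N/(\pi N)$ agrees with the gap $2/\pi$ between the
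even and odd coefficients in~\cite[Theorem~3.10]{p5}. For $n=3$ the table
in~\cite[\S3.1]{p5} lists $N\Var(S_3)-\Var(d^c)$ as $0.25875$ at $N=1000$ and
$0.25786$ at $N=5000$. The conditional second-order formula of that paper,
evaluated formally at $n=3$, gives $0.25801$ and $0.25771$. Adding the wave
$4c_3(N)/(\sqrt3\,\pi N)$ to the variance changes these to $0.25875$ and
$0.25786$.

\section{Waves of the cyclic law}

The statistic $d^c$ is twice the total ascent around the ring. We therefore
consider $\Pr(d^c=2s)$, and write
\[
	x=\eps s=s/\sqrt N .
\]
The waves now oscillate in $s$ as well as in $N$.

\subsection{The local expansion}

\begin{definition}[Regular amplitudes]
A family $A(s)$, defined for $s\ge1$ and depending on $\eps$, is
\emph{regular} if there are smooth functions $F_{\zeta,j}$ on $[0,\infty)$,
rapidly decreasing with all their derivatives, such that for all $R,R'\ge1$,
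uniformly in $s$,
\[
	A(s)=\sum_{j<R}\eps^j\sum_{\zeta^n=1}\zeta^sF_{\zeta,j}(x)
	+O\bigl(\eps^R(1+x)^{-R'}\bigr).
\]
The term $j=0$ is its \emph{leading part}.
\end{definition}

For $1\le\ell\le q-1$, let $J^c_{q,\ell}(x)$ be the integral of $g$ over the
set of $y\in H$ which
\begin{itemize}
	\item are nonnegative with sum $x$ on $C_0$,
	\item are nonpositive with sum $-x$ on $C_\ell$,
	\item vanish on all other edges.
\end{itemize}
The measure is Lebesgue measure in $m-1$ coordinates from each of the two
classes. These histograms consist of high plateaus of width $\ell$ alternating
with low plateaus of width $q-\ell$. Clearly $J^c_{q,\ell}(x)>0$ for $x>0$.

\begin{theorem}[Local law on the ring]\label{thm:local}
For fixed $n\ge3$ and all $s\ge1$,
\begin{equation}\label{eq:local}
	\Pr(d^c=2s)=\eps A_1(s)
	+\sum_{\omega^n=1,\ \omega\ne1}\omega^N\eps^{\,n-2m+1}A_\omega(s),
\end{equation}
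with regular amplitudes. The leading part of $A_1$ is the density $f^c(x)$ of
$S_n/2$. For $\omega$ of order $q>1$ the leading part of $A_\omega$ is
\begin{equation}\label{eq:amp}
	q^{\,1-2m}\sum_{\ell=1}^{q-1}\omega^{-\ell s}\,(1-\omega^\ell)^n\,
	J^c_{q,\ell}(x).
\end{equation}
For each fixed $x>0$ this is a nonzero periodic function of $s$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:dec} it suffices to expand
\[
	\eps^{n-1}\sum_{\delta\in\Lambda,\ \|\delta\|=2s}z^\delta g_N(\eps\delta);
\]
the error in \eqref{eq:dec} can be absorbed in $A_1$. Extend $g_N$ to a
Schwartz function on $\R^n$ by regarding it as a function of
$y_1,\dots,y_{n-1}$ and multiplying by $\exp(-(\sum_jy_j)^2)$.

Split the sum according to the set $U=\{j:\delta_j\ge1\}$, which is nonempty
and proper. The variables $\delta_j\ge1$, $j\in U$, have sum $s$ and characters
$z_j$. The variables $-\delta_j\ge0$, $j\notin U$, have sum $s$ and characters
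$z_j^{-1}$. Apply Lemma~\ref{lem:simplex} to these two groups, and insert the
expansion of $g_N$. The resulting terms are indexed by $U$ and by two classes
$a,b$, with $(\zeta_1,\zeta_2)=(z_a,z_b^{-1})$. Such a term is
$\eps^{n+1-|Q|}$ times a regular amplitude, where
\[
	Q=(C_a\cap U)\cup(C_b\setminus U),
\]
and it oscillates as $\omega^{(a-b)s}$.

If $\omega=1$, then $|Q|=n$. The leading integrals add up to the integral of
$g$ over $\{\|y\|=2x\}$, which in the normalization of the lemma is $f^c(x)$.

Let $q>1$. Then $|Q|\le2m$, with equality exactly when $a\ne b$,
$C_a\subset U$ and $C_b\cap U=\emptyset$. In that case the leading integral is
$J^c_{q,\ell}(x)$ with $\ell\equiv b-a$, by rotation invariance. It does not
depend on which of the other edges belong to $U$. Summing over the two choices
for such an edge $j$ gives the factor
\begin{equation}\label{eq:edgefactor}
	\frac{z_j/z_a}{1-z_j/z_a}+\frac1{1-z_b/z_j}
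	=\frac{z_j\,(z_b-z_a)}{(z_a-z_j)(z_b-z_j)} .
\end{equation}
Let $z_j$ run once through the $q$-th roots of unity other than $z_a,z_b$.
Then
\[
	\prod z_j=\frac{(-1)^{q-1}}{z_az_b},\qquad
	\prod(z_a-z_j)=\frac{q}{z_a(z_a-z_b)},\qquad
	\prod(z_b-z_j)=\frac{q}{z_b(z_b-z_a)} .
\]
The product of the factors \eqref{eq:edgefactor} over one period is thus
$(z_a-z_b)^q/q^2$. Over the whole ring it is
\begin{equation}\label{eq:ringproduct}
	\frac{(z_a-z_b)^n}{q^{2m}}=\frac{(1-\omega^{b-a})^n}{q^{2m}} .
\end{equation}
For each $\ell$ there are $q$ pairs $(a,b)$, which gives \eqref{eq:amp}. The
last assertion holds because the characters $s\mapsto\omega^{-\ell s}$ are
distinct and their coefficients are nonzero.
\end{proof}

\begin{remark}[Even and prime rings]\label{rem:cases}
For even $n$ the root $\omega=-1$ contributes
$2\eps(-1)^{N-s}J^c_{2,1}(x)$, as large as the smooth term. This one wave has
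an elementary cause, like the sawtooth of~\cite{exact}: when rises and falls
alternate, $s$ is the sum of the peaks minus the sum of the valleys, so
$s\equiv N\pmod2$. All the other waves live on faces of positive codimension,
where ties are required.

For prime $n$ the only divisor $q>1$ is $q=n$, and the amplitudes are
elementary. Since
\[
	g(y)=g(0)\exp\Bigl(-\frac n2\sum_j(h_j-\bar h)^2\Bigr),\qquad
	g(0)=\frac{n^{(n-2)/2}}{(2\pi)^{(n-1)/2}},
\]
when $y$ is the edge vector of $h\in\R^n$, one has
$J^c_{n,\ell}(x)=g(0)\,e^{-\ell(n-\ell)x^2/2}$.
\end{remark}

\subsection{What the statistic reveals about the sample size}

Different roots of the same order can cancel in \eqref{eq:local} for particular
residues of $N$. Randomizing $N$ separates them, and shows that the exponents
of Theorem~\ref{thm:local} are attained.

\begin{corollary}[Dependence on the residue]\label{cor:poisson}
Fix $n\ge3$ and $M\ge2$, and let $N$ be Poisson with mean $\mu\to\infty$. Let
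$\Delta(\mu)$ be the total variation distance between the law of
$(d^c,\,N\bmod M)$ and the product of the law of $d^c$ with the uniform law on
$\Z/M$. If $\gcd(M,n)=1$, then $\Delta(\mu)$ is exponentially small.
Otherwise
\[
	\Delta(\mu)\asymp\mu^{-n(1/2-1/p)},
\]
where $p$ is the least prime factor of $\gcd(M,n)$.
\end{corollary}

\begin{proof}
By Fourier inversion on $\Z/M$, the distance is comparable to the largest of
the numbers
\[
	\Delta_\eta=\sum_{s\ge0}\bigl|\E[\eta^N;\,d^c=2s]\bigr|,
	\qquad\eta^M=1,\quad\eta\ne1 .
\]
The Fourier transform of $\delta\mapsto\E[\eta^N;D=\delta]$ is
$\exp(\mu(\eta\varphi-1))$. If $\eta^n\ne1$, then $\eta\varphi$ never equals
$1$, so this transform is uniformly exponentially small. There are polynomially
many $\delta$ with $\|\delta\|\le4\mu$, and $\Pr(N>2\mu)$ is exponentially
small. Hence so is $\Delta_\eta$.

Let now $\eta=\omega^{-1}$ with $\omega^n=1$. By \eqref{eq:char},
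$\E[\eta^N;D=\delta]=z^\delta\Pr(D=\delta)$. Repeat the proof of
Proposition~\ref{prop:dec} with $\eps=\mu^{-1/2}$ and with $\varphi-1$ in place
of $\log\varphi$, using the Poisson tail for $\|\delta\|>4\mu$. Only the origin
contributes, since $\operatorname{Re}\varphi<1$ elsewhere. Thus
$\Pr(D=\delta)=\eps^{n-1}\tilde g_\mu(\eps\delta)$, with an error as in
\eqref{eq:dec}, where $\tilde g_\mu$ again has a Schwartz expansion beginning
with $g$. By the proof of Theorem~\ref{thm:local}, $\E[\eta^N;d^c=2s]$ is
$\eps^{n-2m+1}$ times a regular amplitude with leading part \eqref{eq:amp}.

Summing absolute values over each residue class of $s$ modulo $q$ gives Riemann
sums, and the term $s=0$ is $O(\eps^{n-1})$. Hence
$\Delta_\eta\sim C_\omega\eps^{n-2m}$, and $C_\omega>0$ by the last assertion
of Theorem~\ref{thm:local}. The least admissible order $q$ is $p$.
\end{proof}

\subsection{The extreme lower tail}

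For very smooth histograms the hierarchy of orders disappears, and all divisors
of $n$ enter at the same power of $N$.

\begin{proposition}[Bounded total variation]\label{prop:tail}
For fixed $n\ge3$ and fixed $s\ge0$,
\[
	\Pr(d^c=2s)=\frac{g(0)}{N^{(n-1)/2}}
	\Bigl(\sum_{q\mid n}c_q(N)\,b_q(s)+O(N^{-1/2})\Bigr),
\]
where
\[
	\sum_{s\ge0}b_q(s)\,t^s=(1-t)^n\sum_{j\ge0}\binom{n/q+j-1}{j}^{2}t^{qj}.
\]
\end{proposition}

\begin{proof}
Only finitely many $\delta$ are involved, and $g_N(\eps\delta)=g(0)+O(\eps)$
for each. By \eqref{eq:dec} it remains to evaluate
$\sum_{\|\delta\|=2s}z^\delta$ over $\Lambda$. Marking ascent by $u$ and
descent by $v$, this is the coefficient of $u^sv^s$ in
\[
	\prod_{j=1}^n\frac{1-uv}{(1-uz_j)(1-v/z_j)}
	=\frac{(1-uv)^n}{(1-u^q)^m(1-v^q)^m}. \qedhere
\]
\end{proof}

The sequence $b_1$ is the known coordination sequence of the root lattice
$A_{n-1}$; see~\cite{cs}.

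\section{The open chain and other layouts}

\subsection{The local law of the linear statistic}

For the open chain the variables $\delta_1,\dots,\delta_{n-1}$ are free, and we
regard $g$ as a function on $\R^{n-1}$. When $2a\not\equiv0\pmod q$, let
$J_{q,a}(x)$ be its integral over the simplex
\[
	y_j\ge0\ \ (j\in C_a),\qquad y_j\le0\ \ (j\in C_{-a}),\qquad
	y_j=0\ \ (\text{other }j<n),\qquad\sum_{j<n}|y_j|=x,
\]
with Lebesgue measure in $2m-1$ of its coordinates. It is positive for $x>0$,
and $J_{q,-a}=J_{q,a}$ because $g$ is even.

\begin{theorem}[Local law on the chain]\label{thm:chain}
For fixed $n\ge3$ and all $s\ge1$,
\[
	\Pr(d=s)=\sum_{\omega^n=1}\omega^N\eps^{\,\rho(q)}A_\omega(s),\qquad
	\rho(q)=\begin{cases}1,&q=1,\\ m+1,&q=2,\\ n-2m,&q\ge3,\end{cases}
\]
with regular amplitudes. The leading part of $A_1$ is the limiting density
$f(x)$ of $d/\sqrt N$. For $q\ge3$ the leading part of $A_\omega$ is
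\begin{equation}\label{eq:chainamp}
	q^{-2m}\sum_{\substack{a\bmod q\\2a\not\equiv0}}
	\omega^{as}\,(1-\omega^{-2a})^n\,\frac{\omega^a-1}{\omega^a+1}\,J_{q,a}(x).
\end{equation}
\end{theorem}

\begin{proof}
Split by $U=\{j<n:\delta_j\ge1\}$ as before, but apply
Lemma~\ref{lem:simplex} to the single group of variables $|\delta_j|$, $j<n$.
The term with $\zeta=z_a$ has order $\eps^{n-|Q|}$, where $Q$ consists of the
edges $j<n$ in $(C_a\cap U)\cup(C_{-a}\setminus U)$. For $\omega=1$ we have
$|Q|=n-1$ and obtain $f$.

If $2a\not\equiv0$, the largest value of $|Q|$ is $2m$. If $2a\equiv0$, it is
at most $m$. For $q\ge3$ the first case therefore dominates. Each remaining
edge contributes \eqref{eq:edgefactor} with $b=-a$. The product is
\eqref{eq:ringproduct} divided by the factor of the missing edge $j=n$, which
is $(\omega^a+1)/(\omega^a-1)$. This gives \eqref{eq:chainamp}.

Let $q=2$, so that $m\ge2$. The terms with $a=0$ have $|Q|=m-1$ and order
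$\eps^{m+1}$. Those with $a=1$ have $|Q|=m$, and their contributions of order
$\eps^m$ cancel: there is at least one even edge $j<n$, and its factor
\eqref{eq:edgefactor} vanishes because $z_a=z_b$.
\end{proof}

Write $p_N(s)$ for $\Pr(d=s)$ on the chain and for $\Pr(d^c=2s)$ on the ring.
For a compact interval $I\subset(0,\infty)$, let $V_N(I)$ be the number of sign
changes of $p_N(s+1)-p_N(s)$, zeros omitted, as $s/\sqrt N$ runs through $I$.

\begin{corollary}[Which mass functions are serrated]\label{cor:serrated}
Fix $n\ge3$ and let $N\to\infty$. There is an interval $I$ with
$V_N(I)\asymp\sqrt N$ in the following cases:
\begin{itemize}
	\item on the ring, $n=3$ or $n$ even;
	\item on the chain, $n=3$, $n=6$, or $n=4$ with $N$ even.
\end{itemize}
In all other cases $V_N(I)=o(\sqrt N)$ for every $I$.
\end{corollary}

\begin{proof}
In this proof $f$ denotes the limiting density for either layout. It is
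$x^{n-2}$ times an integral of Gaussian functions of $x$ over a compact set.
Hence it is real-analytic and positive on $(0,\infty)$, and tends to zero at
both ends. In particular $f'$ has a zero, and only finitely many in any $I$.

In the listed cases, Theorems~\ref{thm:local} and~\ref{thm:chain} give
\[
	p_N(s)=\eps f(x)+\eps^2f_1(x)+\eps^r\Pi_N(s)J(x)+O(\eps^{r+1}),
\]
where $f_1$ is smooth, $J$ is smooth and positive for $x>0$, and $r$ and
$\Pi_N$ are read from \eqref{eq:amp} and \eqref{eq:chainamp}:
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c|c}
	layout & $q$ & $r$ & $\Pi_N(s)$\\\hline
	ring, $n$ even & 2 & 1 & $2(-1)^{N-s}$\\
	ring, $n=3$ & 3 & 2 & $-2\sqrt3\,c_3(N)\sin(2\pi s/3)$\\
	chain, $n=3$ & 3 & 1 & $c_3(N)\,c_3(s)$\\
	chain, $n=4$ & 4 & 2 & $-2\,c_4(N)\sin(\pi s/2)$\\
	chain, $n=6$ & 3 & 2 & $\frac2{\sqrt3}\,c_3(N)\sin(2\pi s/3)$
\end{tabular}
\end{center}
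Here $c_3(N)\in\{2,-1\}$, while $c_4(N)=2\cos(\pi N/2)$ vanishes exactly for
odd $N$. Consequently
\[
	p_N(s+1)-p_N(s)
	=\eps^2f'(x)+\eps^r\bigl(\Pi_N(s+1)-\Pi_N(s)\bigr)J(x)+O(\eps^{r+1}).
\]
The increments of $\Pi_N$ take both signs in each period. On a sufficiently
small fixed interval around a zero of $f'$, the nonzero increments decide the
sign of the right side. This gives a sign change in every period.

In the remaining cases the total contribution of the roots $\omega\ne1$ is
$O(\eps^3)$. Indeed, for $q\ge3$ the number $n-2m=m(q-2)$ is less than three
only when $(n,q)$ is $(3,3)$, $(4,4)$ or $(6,3)$; the leading term for $(4,4)$
on the chain vanishes at odd $N$; and the parity wave of the chain has
$m+1\ge3$. Thus $p_N(s+1)-p_N(s)=\eps^2(f'(x)+O(\eps))$. The sign changes are
confined to shrinking neighborhoods of the finitely many zeros of $f'$ in $I$.
\end{proof}

\paragraph{Comparison with tabulated values}
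The chain with $n=3$ recovers the sawtooth of~\cite{exact}. For $n=4$ and
$N=300$, the tables discussed in~\cite[Numerical observation~2.2]{props} have
local maxima at $19$, $23$ and $27$. These are consecutive crests
$s\equiv3\pmod4$ of $\Pi_{300}$. For $n=6$ and $N=200$ the reported mode $29$
lies on a crest $s\equiv2\pmod3$ of $\Pi_{200}$.

\subsection{Bins on a connected graph}

Let $G$ be a connected simple graph on the $n$ bins, and put
$d_G=\sum_{ij\in G}|X_i-X_j|$, the sum being over its edges. For $q\mid n$,
call a spanning forest of $G$ \emph{$q$-divisible} if the number of vertices
$|T|$ of each of its trees $T$ is a multiple of $q$. Spanning trees have this
property. Let $k_q(G)$ be the least number of edges of such a forest, and let
$\mathcal F_q$ be the set of forests attaining it. An edge $e$ of a forest
splits its tree into two parts; let $a(e)$ be the size of either. By
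minimality, $q\nmid a(e)$ for the forests in $\mathcal F_q$.

\begin{theorem}[First appearance of a wave on a graph]\label{thm:graph}
Let $G$ be fixed, let $\omega$ have order $q>1$ with $q\mid n$, and put
$k=k_q(G)$. Then $W_\omega[d_G^{\,j}]$ is negligible for $j<k$, and
\[
	W_\omega[d_G^{\,k}]=(-1)^kk!\Bigl(\frac{2n}{\pi N}\Bigr)^{k/2}
	\left(\sum_{F\in\mathcal F_q}\ \prod_{T\text{ tree of }F}|T|^{-1/2}
	\prod_{e\in F}|1-\omega^{a(e)}|^{-2}+O(N^{-1/2})\right).
\]
The sum over forests is strictly positive.
\end{theorem}

\begin{proof}
The differences of $h$ along any spanning tree of the complete graph are
coordinates on $\Lambda$. By \eqref{eq:char}, the character of the coordinate
belonging to a tree edge is $\omega^{\pm a}$, where $a$ is the number of
vertices on one side of it.

Expand the power of $d_G$ into monomials, and consider the spanning subgraph
formed by the edges of one monomial. Suppose that it has a component $C$ with
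$q\nmid|C|$. Join a tree on $C$ to a tree on its complement by one edge. The
monomial does not depend on the coordinate of the joining edge, whose character
is nontrivial. By \eqref{eq:A1} its wave is negligible.

A surviving monomial therefore contains a $q$-divisible forest. There are none
of degree below $k$, and those of degree $k$ are the products over
$F\in\mathcal F_q$, each with multiplicity $k!$. Complete $F$ to a spanning
tree. The added edges have trivial character, and an edge $e\in F$ has
character $\omega^{\pm a(e)}\ne1$. By \eqref{eq:A2} and \eqref{eq:A3}, the wave
of the monomial is
\[
	\eps^k\Bigl(\phi_F\prod_{e\in F}\frac{-2}{|1-\omega^{a(e)}|^2}+O(\eps)\Bigr),
\]
where $\phi_F$ is the density at zero of $((\xi_i-\xi_j)/\sqrt n)_{ij\in F}$.
The Gram matrix of the signed incidence vectors of the edges of a tree $T$ has
determinant $|T|$, by the Cauchy--Binet formula. Hence
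$\phi_F=(n/2\pi)^{k/2}\prod_T|T|^{-1/2}$.
\end{proof}

\begin{corollary}[The parity wave counts perfect matchings]
Let $n$ be even, and let $\operatorname{pm}(G)$ be the number of perfect
matchings of $G$. The expansions of the moments of $d_G$ of order below $n/2$
do not oscillate, and the oscillating part of $\E d_G^{\,n/2}$ is
\[
	(-1)^{N+n/2}\,(n/2)!\,\Bigl(\frac{n}{16\pi N}\Bigr)^{n/4}
	\bigl(\operatorname{pm}(G)+O(N^{-1/2})\bigr).
\]
\end{corollary}

\begin{proof}
We have $k_q(G)\ge n-n/q\ge n/2$. Equality throughout holds exactly when $q=2$
and $G$ has a perfect matching. In that case $\mathcal F_2$ is the set of
perfect matchings, and each of their edges contributes $2^{-1/2}\cdot2^{-2}$.
\end{proof}

\begin{remark}[Tilings and the transfer identity]
For a two-dimensional histogram on a rectangular grid, $\operatorname{pm}(G)$
is the number of domino tilings of the grid. The ring has $q$ tilings by paths
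of $q$ bins and the chain has one. So a wave first appears in the same moment
for $d$ and $d^c$, with amplitudes in the ratio $1:q$. For
$(n,q)=(3,3)$ and $(4,2)$ this ratio equals $1-2/n$, as the variance transfer
identity~\cite[Proposition~2.7]{p5} requires.
\end{remark}

\begin{remark}[Status of the results]
In two places we obtain only an upper bound for a wave. The leading coefficient
in \eqref{eq:moments} vanishes when $q=n$ and $k\ge n$, and the exponent
$\rho(2)$ in Theorem~\ref{thm:chain} is not claimed to be sharp. Also, the
conclusion $V_N(I)=o(\sqrt N)$ does not assert unimodality. The comparisons
with tabulated values are checks and are not used in any proof.
\end{remark}

\section{Conclusion}

The exceptional variances at $n=3$ and $n=4$ are the first two instances of a
general rule. For fixed $n$ under the uniform null, every divisor $q>1$ of $n$
leaves an oscillation of period $q$ in the law of the cyclic total variation.
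It enters the moments at order $n-n/q$, and the point probabilities at relative
order $N^{-n(1/2-1/q)}$. In the moments it comes from histograms with $n/q$
plateaus of equal width, and in the point probabilities from histograms with
$2n/q$ alternating plateaus.

The same waves explain the serrated mass functions of the linear statistic with
four and six bins, and on a general connected layout their first appearance is
governed by divisible spanning forests. Estimates uniform in $n$, and the
corresponding theory under a non-uniform null, remain open.

\appendix

\section{Uniform control of the twisted lattice sums}

Both lemmas below are forms of the twisted Euler--Maclaurin formula;
compare~\cite{ksw,gs}. We prove the versions used in the text. Their
coefficients are linear in the test function, and their remainders are bounded
by finitely many of its Schwartz seminorms. They may therefore be applied to
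the bounded family $g_N$, and Lemma~\ref{lem:1d} may be applied to a function
of several variables one variable at a time.

\begin{lemma}[One variable]\label{lem:1d}
Let $\psi$ be a Schwartz function on $\R$, and fix $z$ with $|z|=1$. As
$\eps\downarrow0$, the sum $\eps\sum_{j\ge0}z^j\psi(\eps j)$ has a complete
expansion in nonnegative powers of $\eps$. Moreover, for every $A$,
\begin{align}
	\sum_{j\in\Z}z^j\psi(\eps j)&=O(\eps^A),&&z\ne1,\label{eq:A1}\\
	\sum_{j\in\Z}z^j|\eps j|\,\psi(\eps j)
	&=\eps\Bigl(-\frac{2\psi(0)}{|1-z|^2}+O(\eps)\Bigr),&&z\ne1,\label{eq:A2}\\
	\sum_{j\in\Z}|\eps j|^\alpha\psi(\eps j)
	&=\eps^{-1}\Bigl(\int_\R|y|^\alpha\psi(y)\,dy+O(\eps)\Bigr),
	&&\alpha=0,1.\label{eq:A3}
\end{align}
\end{lemma}

\begin{proof}
For $z=1$ the expansion and \eqref{eq:A3} follow from the ordinary
Euler--Maclaurin formula on each half-line. For $z\ne1$ put
$\Delta\psi(y)=\psi(y+\eps)-\psi(y)$. Summing by parts $R$ times gives
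\[
	\sum_{j\ge0}z^j\psi(\eps j)
	=\sum_{r<R}\frac{z^r\,\Delta^r\psi(0)}{(1-z)^{r+1}}
	+\frac{z^R}{(1-z)^R}\sum_{j\ge0}z^j\Delta^R\psi(\eps j).
\]
The last sum is $O(\eps^{R-1})$, and Taylor's formula expands the other terms.
On the whole line there are no boundary terms, which proves \eqref{eq:A1}. For
\eqref{eq:A2} apply the identity to $y\psi(y)$ with $z$, and to $y\psi(-y)$
with $z^{-1}$. Each gives $\eps\psi(0)z(1-z)^{-2}+O(\eps^2)$, and
$z(1-z)^{-2}=-|1-z|^{-2}$.
\end{proof}

For the second lemma, divide $\{1,\dots,r\}$ into $\nu\in\{1,2\}$ nonempty
groups. Fix complex numbers $\lambda_i$ of modulus one and lower bounds
$\kappa_i\in\{0,1\}$. For a Schwartz function $\Psi$ on $\R^r$ put
\[
	T(s)=\sum_\gamma\Psi(\eps\gamma)\prod_i\lambda_i^{\gamma_i},
\]
summed over the integer vectors with $\gamma_i\ge\kappa_i$ whose coordinates
add up to $s$ in each group.

Let $\zeta=(\zeta_1,\dots,\zeta_\nu)$ select one of the distinct values of the
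$\lambda_i$ in each group. For $i$ in the $l$-th group put
$\eta_i=\lambda_i/\zeta_l$, and let $Q=\{i:\eta_i=1\}$. Let $\Sigma_\zeta(x)$
be the set of $y\ge0$ supported on $Q$ whose coordinates add up to $x$ in each
group. It carries Lebesgue measure in the coordinates of $Q$, with one
coordinate omitted from each group.

\begin{lemma}[One or two simplices]\label{lem:simplex}
For all $R,A\ge1$, uniformly for $s\ge1$ and with $x=\eps s$,
\[
	T(s)=\sum_\zeta(\zeta_1\cdots\zeta_\nu)^s\,\eps^{\nu-|Q|}
	\sum_{j<R}\eps^jT_{\zeta,j}(x)+O\bigl(\eps^{R-r}(1+x)^{-A}\bigr).
\]
The functions $T_{\zeta,j}$ are smooth on $[0,\infty)$ and rapidly decreasing
with all their derivatives, and
\[
	T_{\zeta,0}(x)=\prod_{i\notin Q}\frac{\eta_i^{\kappa_i}}{1-\eta_i}
	\int_{\Sigma_\zeta(x)}\Psi .
\]
\end{lemma}

\begin{proof}
Write $\Psi(y)=\int\widehat\Psi(u)e^{\ii\langle u,y\rangle}du$, and put
$w_i=\lambda_ie^{\ii\eps u_i}$. Then $T(s)$ is the integral of
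$\widehat\Psi(u)$ against the product, over the groups, of the kernels
\begin{equation}\label{eq:kernel}
	\sum_{\gamma}\prod_iw_i^{\gamma_i}
	=\frac1{2\pi\ii}\oint_{|t|=2}t^{s-1}
	\prod_i\frac{(w_i/t)^{\kappa_i}}{1-w_i/t}\,dt ,
\end{equation}
where $i$ runs through one group. The product of the kernels is at most
$(s+1)^r$ in modulus. So the region $|u|>\eps^{-1/2}$ contributes a negligible
multiple of $(1+x)^r$.

Let $|u|\le\eps^{-1/2}$. Since $s\ge1$, the only poles in \eqref{eq:kernel} are
the $w_i$. For small $\eps$ they form separated clusters around the distinct
values $\zeta_l$ in the group. Let $Q_l$ index one cluster. The substitution
$t=\zeta_le^{\eps v}$ turns its contribution into
\begin{equation}\label{eq:cluster}
	\zeta_l^s\,\eps^{1-|Q_l|}\,\frac1{2\pi\ii}\oint
	\frac{e^{xv}\,B(\eps v,\eps u)}{\prod_{i\in Q_l}(v-\ii u_i)}\,dv .
\end{equation}
Here $B$ is holomorphic in a fixed neighborhood of the origin, and $B(0,0)$ is
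the product of $\eta_i^{\kappa_i}/(1-\eta_i)$ over the other indices of the
group.

Take as contour the boundary of the rectangle
$|\operatorname{Re}v|\le(1+x)^{-1}$, $|\operatorname{Im}v|\le|u|+1$. On it
$|e^{xv}|\le e$, and each factor of the denominator has modulus at least
$(1+x)^{-1}$. Replacing $B$ by its Taylor polynomial of degree $R-1$ therefore
changes the integral in \eqref{eq:cluster} by
\[
	O\bigl(\eps^R(1+|u|)^{R+1}(1+x)^{|Q_l|}\bigr).
\]
The same contour bounds each retained term by a polynomial in $|u|$ times
$(1+x)^{|Q_l|}$, so for these terms the integration may be extended back to all
$u$. By Laplace inversion,
\[
	\frac1{2\pi\ii}\oint\frac{v^je^{xv}\,dv}{\prod_{i\in Q_l}(v-\ii u_i)}
	=\frac{\partial^j}{\partial x^j}
	\int_{y\in[0,\infty)^{Q_l},\ \sum y_i=x}e^{\ii\langle u,y\rangle}\,dy .
\]
Multiply the expansions of the $\nu$ kernels and integrate against
$\widehat\Psi$. Powers of $u$ become derivatives of $\Psi$. Each $T_{\zeta,j}$
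is thus a finite combination of integrals of derivatives of $\Psi$ over a
product of simplices, differentiated in the sizes of the simplices and
evaluated with all sizes equal to $x$. After rescaling to fixed simplices, such
functions are seen to be smooth on $[0,\infty)$ and rapidly decreasing. The
constant terms of $B$ give $T_{\zeta,0}$.

This proves the expansion with remainder $O(\eps^{R+1-r}(1+x)^r)$, which
suffices when $1+x\le\eps^{-1/(r+A)}$. For larger $x$, both $T(s)$ and all the
retained terms are $O(\eps^{-r}(1+x)^{-A'})$ for every $A'$. Taking $A'$ large
gives the stated bound.
\end{proof}

\end{document}
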